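# Filtering Forward and Backward

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-alphabet individual sequence is corrupted by a discrete memoryless channel and recorded. We ask how its finite-state filterability can change when the recording is read from its end. For every channel of full row rank and every loss function, we give a single-letter description of the closure of the set of pairs (forward filterability, backward filterability). The two directions must agree on the symbol frequencies and on the mutual information rate, and they are subject to no other constraint. The same is true of any finite number of scanning directions of a multidimensional array. It follows that the known upper bounds on the cost of a bad scanning order for binary data are tight, and that a loss function is insensitive to direction only if it obeys an identity of Duncan's type. We find all the binary channels that possess a nontrivial loss of this kind. The binary symmetric channel is not among them.

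## 1 Introduction

Measuring an individual sequence by the performance of the best finite-state machine goes back to the compressibility of Ziv and Lempel [17]. Feder, Merhav and Gutman [7] introduced the corresponding notion of predictability. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [15] studied the *filterability* of a sequence observed through a discrete memoryless channel (DMC). This is the least loss with which finite-state machines estimate each symbol from the noisy symbols up to that time. They showed that it is attained by a universal filter, and also by Markov filters. See [16] for universal filtering with lookahead or delay.

All these machines read from left to right, although stored data can equally well be read from right to left. For compression the choice is immaterial. It is also immaterial for mean-square filtering in continuous-time white Gaussian noise, because Duncan's theorem [6] expresses the filtering error through mutual information (cf. [9]). A similar identity holds for the Poisson channel [1], and [8] obtains information–estimation relations for DMCs by Poissonizing them. On the other hand, the memory needed for optimal prediction is known to depend on the direction [4].

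The work closest to ours is that of Cohen, Merhav and Weissman [2, 3]. For binary data, they bounded from above the excess prediction and filtering losses caused by a bad scanning order. Their bound is twice the error in approximating a single-letter Bayes risk by an affine function of entropy. We know of no matching lower bound, nor of any description of the losses that different orders can have simultaneously.

Here we ask which values the forward and backward filterabilities of one sequence can take together. We show that the conservation of information used in [2, 3], along with the equality of the symbol frequencies, is the only obstruction. The resulting asymmetry can be large. For the binary symmetric channel (BSC) with crossover probability 0.01, there are sequences on which a forward filter removes 93% of the errors, while backward filters remove an arbitrarily small fraction.

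Our sequences are built from blocks that belong to two good channel codes at once. The past determines one code and the future determines the other. The determination is made by local parity checks, which are modeled on Ledrappier's random field [11]. In the analysis we use the principle that the output of a code near capacity looks memoryless [13], and the relation between two-sided conditional entropy and sparse erasures [14].

Section 2 states the main results. Section 3 expresses filterability through the predictive distributions of stationary sources and derives the necessary conditions. Section 4 contains the construction and completes the proofs. Section 5 treats examples and the losses for which direction does not matter. Sections 6 and 7 discuss and summarize the results.

## 2 Problem Formulation and Main Results

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, with $|\mathcal X|\ge2$. The loss function is $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$. As in [15], the channel matrix $\Pi$ has full row rank. Elements of the simplex $\mathcal M(\mathcal X)$ are row vectors, so the input distribution $P$ induces the output distribution $P\Pi$. Logarithms are natural.

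Let $I(P)$ be the mutual information across $\Pi$ with input distribution $P$, and let

$$B(P)=\sum_{z}\min_{\hat x}\sum_aP(a)\Pi(a,z)\Lambda(a,\hat x)\tag{1}$$

be the least expected loss in estimating that input from the output.

An individual sequence $\mathbf x=(x_1,x_2,\ldots)$ is sent through the channel, giving $Z_1,Z_2,\ldots$. A finite-state filter outputs $f(\omega_t,Z_t)$ at time $t$ and moves to the state $\omega_{t+1}=g(\omega_t,Z_t)$. Let $\phi_S(x^n,z^n)$ be the least per-symbol loss of an $S$-state filter on the pair $(x^n,z^n)$. The *forward* and *backward filterabilities* are

$$\phi^+(\mathbf x)=\lim_{S\to\infty}\limsup_{n\to\infty}\phi_S\big((x_1,\ldots,x_n),(Z_1,\ldots,Z_n)\big),$$

$$\phi^-(\mathbf x)=\lim_{S\to\infty}\limsup_{n\to\infty}\phi_S\big((x_n,\ldots,x_1),(Z_n,\ldots,Z_1)\big).$$

The first is the quantity of [15]. Both are almost surely constant, by Lemma 2 below.

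Let $\mathcal R$ be the set of pairs $(EB(P),EB(P'))$, where $P$ and $P'$ range over the random elements of $\mathcal M(\mathcal X)$ satisfying

$$EP=EP',\qquad EI(P)=EI(P').\tag{2}$$

This set is compact, convex and symmetric.

**Theorem 1** *The closure of $\{(\phi^+(\mathbf x),\phi^-(\mathbf x)):\mathbf x\in\mathcal X^\infty\}$ is $\mathcal R$.*

**Corollary 1** *We have*

$$\sup_{\mathbf x}|\phi^+(\mathbf x)-\phi^-(\mathbf x)|=2\min_{c\in\mathbb R,\ v\in\mathbb R^{\mathcal X}}\ \max_{P}\,|B(P)-cI(P)-P\cdot v|.\tag{3}$$

*This quantity is positive unless a single mapping from $\mathcal Z$ to $\hat{\mathcal X}$ is optimal for every input distribution.*

We obtain Theorem 1 from a statement that involves no loss function and holds in every dimension. Fix $d\ge1$ and distinct unit vectors $\theta_1,\ldots,\theta_k\in\mathbb R^d$. For $s,t\in\mathbb Z^d$, write $s\prec_it$ if $\langle\theta_i,s\rangle<\langle\theta_i,t\rangle$, with ties resolved lexicographically. For a stationary field $\{X_t\}_{t\in\mathbb Z^d}$ with noisy version $\{Z_t\}$, define the *predictive distributions*

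$$P_i=\Pr(X_0=\cdot\mid Z_t,\ t\prec_i0),\qquad P_*=\Pr(X_0=\cdot\mid Z_t,\ t\ne0).$$

The optimal loss of a filter scanning in direction $\theta_i$ is $EB(P_i)$. That of a noncausal denoiser is $EB(P_*)$.

**Theorem 2** *A probability law on $\mathcal M(\mathcal X)^{k+1}$ is a weak limit of laws of $(P_1,\ldots,P_k,P_*)$ of stationary fields if and only if, under this law,*

$$E[P_*\mid P_i]=P_i\quad(1\le i\le k),\qquad EI(P_1)=\cdots=EI(P_k).\tag{4}$$

*The approximating fields can be taken to be ergodic.*

## 3 Filterability and Predictive Distributions

Write $\bar H(Z)$ for the entropy rate of a stationary finite-alphabet field. We will use the standard formula

$$H(Z_0\mid Z_t,\ t\prec_i0)=\bar H(Z).\tag{5}$$

To verify it, expand the entropy of a large cube by the chain rule, in the order $\prec_i$. Every term is at least the left side of (5). For fixed $r$, all but a vanishing fraction of the terms are at most $H(Z_0\mid Z_t,\ t\prec_i0,\ \|t\|\le r)$. Letting $r\to\infty$ gives (5).

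**Lemma 1** *Every stationary field satisfies (4). Moreover, (4) is preserved under weak limits.*

*Proof:* The first condition is the tower property of conditional expectation. Given the past in the order $\prec_i$, the symbol $Z_0$ has distribution $P_i\Pi$. Hence (5) gives $EI(P_i)=\bar H(Z)-H(Z_0\mid X_0)$ for all $i$.

For the last assertion, note that $I$ is continuous, and that the first condition is equivalent to $E[(P_*-P_i)\psi(P_i)]=0$ for all continuous $\psi$. □

For a stationary law $\nu$ on $\mathcal X^{\mathbb Z}$, let $P^+$ and $P^-$ be the predictive distributions for the directions $+1$ and $-1$, and put

$$\beta^\pm(\nu)=EB(P^\pm).$$

Let $\mathcal V(\mathbf x)$ be the set of stationary laws $\nu$ such that, along some subsequence of $n$, the frequency in $x^n$ of every word tends to its probability under $\nu$. This set is nonempty and compact. The following lemma is proved in Appendix A.

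**Lemma 2** *For every $\mathbf x$, almost surely, $\phi^\pm(\mathbf x)=\max_{\nu\in\mathcal V(\mathbf x)}\beta^\pm(\nu)$.*

## 4 Fields with Prescribed Predictive Distributions

Let $(W,U_1,\ldots,U_k)$ be finite-valued random variables with rational joint probabilities. Generate $X$ from $W$ through any channel, and $Z$ from $X$ through $\Pi$. Put

$$p_i=\Pr(X=\cdot\mid U_i),\qquad p_*=\Pr(X=\cdot\mid W),$$

$$r_i=I(W;Z\mid U_i)=EI(p_i)-EI(p_*),\qquad \Delta=\max_ir_i-\min_ir_i.$$

We will build a field in which the $i$th filter in effect knows $U_i$ at each site before observing it, and the denoiser in effect knows $W$.

**Proposition 1** *For every $\tau\in(0,1)$ there is a stationary ergodic field $\{(X_t,W_t,U_{1,t},\ldots,U_{k,t})\}$ with the above one-site law such that*

$$E\|P_i-p_i\|_1\le C_\Pi\sqrt{\Delta+\tau},\qquad i\in\{1,\ldots,k,*\}.$$

*Here $p_i$ is evaluated at the origin, and $C_\Pi$ depends only on $\Pi$.*

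The proof occupies the next three subsections.

### 4-A The Codes

Let $Z'$ be obtained from $Z$ by an independent erasure of probability $\tau$. Then $I(W;Z'\mid U_i)=(1-\tau)r_i$. Put

$$R=\max\{0,\ (1-\tau)\min_ir_i-\tau\},$$

so that

$$r_i-R\le\Delta+\tau(1+\ln|\mathcal Z|).\tag{6}$$

Let $L$ be a large multiple of the denominators of the joint probabilities, and put $n=L^d$ and $J=\lceil e^{nR}\rceil$. Fix strings $w,u_1,\ldots,u_k$ of length $n$ whose joint type is exactly the law of $(W,U_1,\ldots,U_k)$.

We use the constant-composition coding theorem [5]: for any DMC and input type, every rate below the corresponding mutual information is achievable, with vanishing maximal error probability, by codewords of that type. Apply it to the channel from $W$ to $Z'$, separately on each set of positions where $u_i$ is constant, and take the product of the resulting codes. Together with Fano's inequality, this gives, for large $L$ and each $i$, codewords $w_{i,1},\ldots,w_{i,J}$ with two properties:

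1. Each pair $(w_{i,j},u_i)$ has the same joint type as $(w,u_i)$.
2. If $w_{i,j}$ is sent with $j$ uniform, then

$$I(j;Z^n)\ge I(j;Z'^n)\ge n(R-\tau^2).\tag{7}$$

When $R=0$, the single codeword $w$ suffices. We also take $L$ large enough that $\ln J\le n(R+\tau^2/2)$.

The symmetric group $S_n$ acts on strings by permuting positions. By the first property, there are $\pi_{i,j}\in S_n$ with

$$\pi_{i,j}w=w_{i,j},\qquad\pi_{i,j}u_i=u_i.$$

### 4-B The Field

Divide $\mathbb Z^d$ into *blocks* $Lb+\{0,\ldots,L-1\}^d$, indexed by $b\in\mathbb Z^d$. Block $b$ receives a hidden label

$$Y_b=(\sigma_b,j_b)\in S_n\times\{1,\ldots,J\}.$$

Its $n$ sites, taken in a fixed order, carry the strings $\sigma_bw,\sigma_bu_1,\ldots,\sigma_bu_k$. For each direction, define the *key*

$$F_{i,b}=\sigma_b\pi_{i,j_b}^{-1}.$$

For each $i$, the map $Y_b\mapsto(F_{i,b},j_b)$ is a bijection, and

$$\sigma_bw=F_{i,b}\,w_{i,j_b},\qquad\sigma_bu_i=F_{i,b}\,u_i.\tag{8}$$

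Thus the $i$th key reveals the values of $U_i$ on the block. Given this key, the values of $W$ form a word of the $i$th code, with its positions permuted in a known way.

We now tie the keys together. Choose $a_1,\ldots,a_k\in\mathbb Z^d$ such that

$$\langle\theta_i,a_i-a_l\rangle>\sqrt d\qquad(l\ne i).\tag{9}$$

Since $\langle\theta_i,\theta_l\rangle<1$, lattice points nearest to $K\theta_1,\ldots,K\theta_k$ will do for large $K$.

A *frame* is a cube of $N^d$ blocks. For every $c\in\mathbb Z^d$ such that the blocks $c+a_1,\ldots,c+a_k$ all lie in the frame, impose the check

$$F_{1,c+a_1}F_{2,c+a_2}\cdots F_{k,c+a_k}=\mathrm{id}.\tag{10}$$

There are $N^d-O(N^{d-1})$ checks. Draw the labels of the frame uniformly from the set of solutions.

**Lemma 3** *(a) If there are $M$ checks, the number of solutions is $J^{N^d}(n!)^{N^d-M}$.*

*(b) Fix $i$ and a block $b$ of the frame. Let $\mathcal A$ be the set of blocks $b'$ of the frame with $\langle\theta_i,b'-b\rangle\le\sqrt d$. Then $j_b$ is uniform and independent of the pair $\big(F_{i,b},\{Y_{b'}\}_{b'\in\mathcal A\setminus\{b\}}\big)$.*

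*Proof:* Assign the labels in nondecreasing order of $\langle\theta_i,b'\rangle$. By (9), the check indexed by $c$ is completed by the block $c+a_i$, so each block completes at most one check. A block that completes a check has its $i$th key forced and its index free, which leaves $J$ choices. Every other block has $n!J$ choices. This proves (a).

These numbers do not depend on the earlier choices. Since $\mathcal A$ is an initial segment of the order, its labels are therefore uniform over the solutions of the checks contained in $\mathcal A$.

Suppose that $b=c+a_l$ with $l\ne i$. Then $c+a_i\notin\mathcal A$ by (9), so the check indexed by $c$ is not contained in $\mathcal A$. Consequently, the checks contained in $\mathcal A$ involve $Y_b$ only through $F_{i,b}$. This proves (b). □

Tile $\mathbb Z^d$ with independent frames, and translate the result by a uniformly random vector in $\{0,\ldots,NL-1\}^d$. Generate $X_t$, $Z_t$ and $Z'_t$ from $W_t$, independently at different sites.

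The resulting field is stationary. It has the prescribed one-site law, because every block has the exact joint type. It is also ergodic: given the translation, the frames are i.i.d., so an invariant event has conditional probability zero or one, and by invariance this probability is the same for all translations.

### 4-C Proof of Proposition 1

Put $h=H(Z\mid W)$. Let $\bar I$ and $\bar I'$ be the mutual information rates between the field $W$ and the fields $Z$ and $Z'$, respectively. By Lemma 3(a), the entropy rate of $W$ is at most $n^{-1}\ln J+O(1/N)$, with $n$ held fixed. For $N$ large, therefore,

$$\bar H(Z)-h=\bar I\le R+\tau^2.\tag{11}$$

Fix $i$. Let $G$ consist of the random translation and the $i$th key of the block containing the origin. We claim that

$$H(Z_0\mid G,\ Z_t,\ t\prec_i0)\ge h+R-\tau^2.\tag{12}$$

Condition on the translation. The origin is then a specified site $t$ of a specified block $b$ of its frame, and all such positions are equally likely. Any block $b'$ containing a site that precedes $t$ satisfies $\langle\theta_i,b'-b\rangle\le\sqrt d$. By (8), Lemma 3(b) and the independence of the frames, the outputs of block $b$ are independent of those of all the other such blocks, given $F_{i,b}$. The conditional entropy in question thus equals

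$$H(Z_t\mid F_{i,b},\ Z_s,\ s\text{ in block }b,\ s\prec_it).$$

The sum of these terms over the block is the entropy of its output given $F_{i,b}$. By (8), this is $nh+I(j;Z^n)$, the mutual information being that of the $i$th code. Now (7) gives (12).

The same argument applies to $Z'$. Since removing $G$ can only increase the entropy, it gives, by (5),

$$\bar I'\ge R-\tau^2.\tag{13}$$

*The filters.* Let $\tilde Q$ be the conditional distribution of $Z_0$ given $G$ and $\{Z_t:t\prec_i0\}$. By (5), (11) and (12),

$$E\,D(\tilde Q\,\|\,P_i\Pi)=\bar H(Z)-EH(\tilde Q)\le2\tau^2.\tag{14}$$

By (8), $U_{i,0}$ is a function of $G$. Hence also

$$E\,D(\tilde Q\,\|\,p_i\Pi)=H(Z\mid U_i)-EH(\tilde Q)\le r_i-R+\tau^2.\tag{15}$$

*The denoiser.* Let $\Gamma$ be a cube of sites. For a fixed $T\subseteq\Gamma$, the chain rule gives

$$I(W_\Gamma;Z_\Gamma)-I(W_\Gamma;Z_{\Gamma\setminus T})=H(Z_T\mid Z_{\Gamma\setminus T})-|T|h\ \ge\ |T|\,\big[H(Z_0\mid Z_t,\ t\ne0)-h\big].$$

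Average over the set $T$ of erased sites, divide by $|\Gamma|$, and let $\Gamma$ grow. The left side tends to $\bar I-\bar I'$, which is at most $2\tau^2$ by (11) and (13). Since $E|T|=\tau|\Gamma|$, we obtain

$$E\,D(p_*\Pi\,\|\,P_*\Pi)=H(Z_0\mid Z_t,\ t\ne0)-h\le2\tau.\tag{16}$$

Finally, $\Pi$ has a right inverse, so $\|P-P'\|_1$ is at most a constant times $\|P\Pi-P'\Pi\|_1$. The proposition follows from (6) and (14)–(16) by the inequalities of Pinsker and Jensen. □

Note that we never had to show that a filter can decode the keys. The hidden field has so little entropy that, by (14), knowing the key would hardly change the prediction.

### 4-D Proofs of the Main Results

*Proof of Theorem 2:* Necessity is Lemma 1. For sufficiency, let $(\tilde P_1,\ldots,\tilde P_k,\tilde P_*)$ satisfy (4). Partition the simplex into finitely many cells of $\ell_1$-diameter at most $\varepsilon$. Let $U_i$ be the cell containing $\tilde P_i$, and let $W$ be the cell containing $\tilde P_*$. Draw $X$ according to a fixed point of the cell $W$.

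Then $p_*$ is within $\varepsilon$ of $\tilde P_*$. Consequently, $p_i=E[p_*\mid U_i]$ is within $\varepsilon$ of

$$E[\tilde P_*\mid U_i]=E[\tilde P_i\mid U_i],$$

and hence within $2\varepsilon$ of $\tilde P_i$. By (4) and the uniform continuity of $I$, we have $\Delta\to0$ as $\varepsilon\to0$.

Replace the law of $(W,U_1,\ldots,U_k)$ by a nearby rational law with the same support. This changes $\Delta$ and the law of $(p_1,\ldots,p_k,p_*)$ arbitrarily little. Now apply Proposition 1 with $\tau=\varepsilon$, and let $\varepsilon\to0$. □

*Proof of Theorem 1:* By Lemma 1, $(\beta^+(\nu),\beta^-(\nu))\in\mathcal R$ for every stationary $\nu$. Given $\mathbf x$, suppose that $\phi^+\ge\phi^-$; the other case is symmetric. By Lemma 2, there is $\nu\in\mathcal V(\mathbf x)$ with $\beta^+(\nu)=\phi^+$ and $\beta^-(\nu)\le\phi^-$. The set $\mathcal R$ contains $(\phi^+,\beta^-(\nu))$. It also contains $(\phi^+,\phi^+)$, as is seen by taking $P=P'=P^+$. The point $(\phi^+,\phi^-)$ lies between these two, so it belongs to $\mathcal R$ by convexity.

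Conversely, let $P$ and $P'$ satisfy (2). A symbol drawn according to $P$ has the same law as a symbol drawn according to $P'$. We can therefore couple $P$, $P'$ and a symbol $X$ so that

$$\Pr(X=\cdot\mid P)=P,\qquad\Pr(X=\cdot\mid P')=P',$$

for instance by making $P$ and $P'$ conditionally independent given $X$. With $\delta_X$ denoting the point mass at $X$, the triple $(P,P',\delta_X)$ satisfies (4).

By Theorem 2 and the continuity of $B$, there are ergodic laws $\nu$ for which $(\beta^+(\nu),\beta^-(\nu))$ is arbitrarily close to $(EB(P),EB(P'))$. By the ergodic theorem, $\mathcal V(\mathbf x)=\{\nu\}$ for $\nu$-almost every $\mathbf x$. Lemma 2 completes the proof. □

*Proof of Corollary 1:* Let $\mathcal L$ be the space of functions $cI(P)+P\cdot v$ on the simplex. It contains the constants. By the Hahn–Banach and Riesz theorems, the uniform distance from $B$ to $\mathcal L$ is the maximum of $\int B\,d\lambda$ over the signed measures $\lambda$ that have total variation at most one and annihilate $\mathcal L$. These are exactly the measures $\frac12(\mathrm{law}(P)-\mathrm{law}(P'))$ with $P,P'$ satisfying (2). Thus (3) follows from Theorem 1.

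The function $B$ is piecewise linear, whereas $I$ is strictly concave because $\Pi$ has full row rank. So $B\in\mathcal L$ only if $B$ is linear. In that case, a mapping that is optimal at an interior point of the simplex is optimal everywhere. □

## 5 The Size of the Asymmetry

### 5-A The Binary Symmetric Channel

Consider the BSC with crossover probability $\delta\in(0,1/2)$, under Hamming loss. Identify $P$ with $p=P(1)$, so that $B(p)=\min\{p,1-p,\delta\}$. Let $C=I(1/2)$ be the capacity, and put $\alpha=I(\delta)/C$.

Let $P$ equal $1/2$ with probability $\alpha$, and otherwise equal $0$ or $1$ with equal probabilities. Let $P'$ equal $\delta$ or $1-\delta$ with equal probabilities. Then (2) holds, so $(\phi^+,\phi^-)$ can be made arbitrarily close to

$$(\alpha\delta,\ \delta).\tag{17}$$

The second coordinate is the loss of simply repeating the noisy symbol. The ratio $\alpha$ is about $0.065$ for $\delta=0.01$, and it tends to zero with $\delta$.

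The gap in (17) is the largest possible whenever $\delta I'(0)\le C$, where $I'(0)=(1-2\delta)\ln\frac{1-\delta}{\delta}$. This includes $\delta=0.01$. Indeed, the function $B-(\delta/C)I$ is then nonnegative. It is also symmetric about $1/2$, zero at $0$, convex on $[0,\delta]$ and decreasing on $[\delta,1/2]$. Its values therefore lie in $[0,(1-\alpha)\delta]$.

In two dimensions, divide any finite set of directions into two classes in any way. Assign the law of $P$ to the first class and that of $P'$ to the second, and couple them through $X$ as in the proof of Theorem 1. Theorem 2 yields a binary image whose filtering loss is close to $\alpha\delta$ in every direction of the first class, and close to $\delta$ in every direction of the second. Its denoising loss is close to zero.

### 5-B Losses for Which Direction Does Not Matter

By Corollary 1, a nontrivial analogue of the Gaussian symmetry requires an infinite reconstruction alphabet. In this subsection we allow any reconstruction alphabet, and any nonnegative loss whose Bayes envelope

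$$V(P)=\inf_{\hat x}\sum_aP(a)\Lambda(a,\hat x)$$

is finite and continuous. Extend $V$ and $I$ homogeneously to nonnegative vectors. Then (1) becomes $B(P)=\sum_zV(P\odot\Pi(\cdot,z))$, where $\odot$ is the componentwise product.

Call the loss *reversible* if $\beta^+(\nu)=\beta^-(\nu)$ for every stationary $\nu$. Call it *trivial* if $B$ is linear. Theorem 2 and the duality argument of Corollary 1 need only the continuity of $B$, so they give the following.

**Corollary 2** *A loss is reversible if and only if $B(P)=cI(P)+P\cdot v$ for some $c$ and $v$.*

For such a loss, the optimal filtering loss is $c$ times the mutual information rate, plus a term depending only on the symbol frequencies. Thus an identity of Duncan's type is the only possible reason for symmetry.

For an erasure channel with erasure probability $e\in(0,1)$, the function $B-eV$ is linear and $I$ is $(1-e)$ times the entropy. Up to scaling and linear terms, the only nontrivial reversible envelope is therefore that of the logarithmic loss. See [10] for a different characterization of this loss.

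For the Z-channel with $\Pi(0,1)=0$ and $\Pi(1,1)=q\in(0,1)$, the envelope $V(p_0,p_1)=I(p_0,p_1/(1-q))$ gives $B=I$. For a noiseless channel every loss is trivial. The remaining binary channels are covered by the next theorem, which is proved in Appendix B.

**Theorem 3** *Let $\mathcal X=\mathcal Z=\{0,1\}$, let all entries of $\Pi$ be positive, and put $\ell_a=\ln\frac{\Pi(a,1)}{\Pi(a,0)}$. A nontrivial reversible loss exists if and only if*

$$\ell_0\ell_1>0\qquad\text{and}\qquad\tfrac12\le\ell_0/\ell_1\le2.\tag{18}$$

*In that case there is a bounded loss whose optimal filtering loss equals the mutual information rate for every stationary source.*

For example, the channel with $\Pi(0,1)=0.1$ and $\Pi(1,1)=0.2$ satisfies (18). The BSC has $\ell_0=-\ell_1$, so on it every nontrivial loss distinguishes the two directions for some source.

## 6 Discussion

The upper bound in (3) is the argument of [2, 3], extended to general alphabets and channels. For the BSC with Hamming loss, the right side of (3) is the bound of [3] on the excess loss of an arbitrary scan over the best scan. Corollary 1 shows that this bound cannot be improved for any crossover probability, even if the two scans are reverses of one another on a line.

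The results also apply to noiseless prediction. Take $\Pi$ to be the identity and replace $B$ by $V$. Lemma 2 remains valid, by the equality of finite-state and Markov predictability [7], and the rest of the proof of Theorem 1 is unchanged. For binary sequences under Hamming loss, the closure of the set of pairs of forward and backward predictabilities is

$$\{(a,b)\in[0,1/2]^2:\ 2a\le h_2(b),\ 2b\le h_2(a)\},$$

where $h_2$ is the binary entropy in bits. Indeed, symmetrization removes the first constraint in (2), and a mean entropy $\rho$ is compatible with a mean error $a$ exactly when $2a\le\rho\le h_2(a)$. These last inequalities are the bounds of [7] relating predictability to compressibility. One sequence can therefore come arbitrarily close to both bounds, one in each direction. The largest gap is between $a=0.2$ and $b\approx0.361$, which matches the upper bound in [2].

Our results describe closures, and we have not determined which boundary points are attained exactly. Nor have we estimated how many states a filter needs before a given asymmetry appears.

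## 7 Conclusion

We determined how the filterability of an individual sequence can depend on the direction in which it is read. Different directions share the symbol frequencies and the mutual information rate. Subject to this, their predictive distributions can be prescribed freely, to any accuracy and for any finite number of directions. This yields the exact worst-case cost of reading a noisy sequence the wrong way. It also shows that direction is irrelevant precisely for those losses that measure mutual information, up to scaling and a term in the symbol frequencies.

## Appendix

### A Proof of Lemma 2

A Markov filter of order $r$ estimates $x_t$ by $f(Z_{t-r},\ldots,Z_t)$. Theorem 7 of [15] states that, for a channel of full row rank, $\phi^+(\mathbf x)$ is almost surely unchanged if the $S$-state filters are replaced by Markov filters of order $r$, with $r\to\infty$. Its proof uses only inequalities (73), (82) and (83) of [15] and the Borel–Cantelli lemma. Those inequalities hold for each finite string separately, with exceptional probabilities that are summable in $n$. The same proof therefore applies to the reversed strings, that is, to $\phi^-$.

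We treat $\phi^+$; the argument for $\phi^-$ is its mirror image. Put

$$\beta_r(\nu)=\min_fE_\nu\Lambda(X_0,f(Z_{-r}^0))=E_\nu B\big(\Pr(X_0=\cdot\mid Z_{-r}^{-1})\big).$$

This is a continuous function of the $(r+1)$-dimensional marginal of $\nu$.

For fixed $\mathbf x$ and $f$, the losses $\Lambda(x_t,f(Z_{t-r}^t))$ are bounded and $r$-dependent. Their average minus its expectation thus tends to zero almost surely. The expectation is a linear function of the frequencies of words of length $r+1$ in $x^n$, and there are finitely many $f$. Hence the limit superior of the least loss of order $r$ is, almost surely, $\max_{\nu\in\mathcal V(\mathbf x)}\beta_r(\nu)$.

By martingale convergence, $\beta_r(\nu)$ decreases to $\beta^+(\nu)$. The maxima decrease to $\phi^+(\mathbf x)$, so $\beta^+(\nu)\le\phi^+(\mathbf x)$ on $\mathcal V(\mathbf x)$. The sets $\{\nu\in\mathcal V(\mathbf x):\beta_r(\nu)\ge\phi^+(\mathbf x)\}$ are nonempty, compact and nested. Any $\nu$ in their intersection has $\beta^+(\nu)=\phi^+(\mathbf x)$. □

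### B Proof of Theorem 3

Write $\Pi_a(z)=\Pi(a,z)$ and $\lambda_z=\Pi_1(z)/\Pi_0(z)$. Define operators on functions on $(0,\infty)$, and by extension on distributions, by

$$(T_zm)(t)=\Pi_0(z)\lambda_z^2\,m(\lambda_zt).$$

For an envelope $V$, let $m=-\frac{d^2}{dt^2}V(1,t)$. By concavity, $m$ is a nonnegative measure. Since $B(1,t)=\sum_z\Pi_0(z)V(1,\lambda_zt)$, we have $-\frac{d^2}{dt^2}B(1,t)=T_0m+T_1m$. Direct differentiation also gives

$$g(t):=-\frac{d^2}{dt^2}I(1,t)=\sum_z\frac{\Pi_1(z)^2}{\Pi_0(z)+t\Pi_1(z)}-\frac1{1+t}=\frac{(\Pi_1(1)-\Pi_0(1))^2}{(1+t)\prod_z(\Pi_0(z)+t\Pi_1(z))}.\tag{19}$$

For a nontrivial reversible loss, the constant $c$ of Corollary 2 is positive, because $B$ is concave and not linear. After scaling, such losses are therefore characterized by

$$T_0m+T_1m=g.\tag{20}$$

*Necessity.* By (20), $0\le T_0m\le g$. So $m$ has a density bounded by a constant times $\min\{1,t^{-3}\}$, and its Mellin transform

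$$\hat m(s)=\int_0^\infty t^{s-1}m(t)\,dt$$

is analytic in the strip $0<\mathrm{Re}\,s<3$. Put

$$K(s)=\sum_z\Pi_0(z)^{s-1}\Pi_1(z)^{2-s}.$$

For $0<\mathrm{Re}\,s<1$ and $a,b>0$, we have $\int_0^\infty t^{s-1}(a+bt)^{-1}dt=\pi a^{s-1}b^{-s}/\sin\pi s$. Transforming (20) therefore gives

$$\sin(\pi s)\,K(s)\,\hat m(s)=\pi\,(K(s)-1).$$

By analytic continuation, this holds throughout $0<\mathrm{Re}\,s<3$. Hence $K$ has no zero in that strip.

Now $K(s)=0$ exactly when $(s-1)\ell_0+(2-s)\ell_1$ is an odd multiple of $\pi\mathrm i$. Full rank implies $\ell_0\ne\ell_1$. So the strip is free of zeros only if this affine function of $s$ has no real root in $(0,3)$. Comparing its values at $0$ and $3$ gives

$$(2\ell_1-\ell_0)(2\ell_0-\ell_1)\ge0,$$

which is equivalent to (18).

*Sufficiency.* Assume (18), and label the outputs so that $\rho_a=e^{\ell_a}<1$ for both $a$. Put $\kappa=\rho_1^2/\rho_0$ and $\kappa'=\rho_0^2/\rho_1$. By (18), both are at most one. At least one of them is smaller than one, since $\kappa\kappa'=\rho_0\rho_1$.

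The operator $A=T_1T_0^{-1}$ preserves order and acts by

$$(Af)(t)=\kappa f(\lambda t),\qquad\lambda=\rho_1/\rho_0.$$

Note that $\kappa\lambda^{-3}=\kappa'$. By (19), $g(\lambda t)\le\max\{1,\lambda^{-3}\}g(t)$. Hence $Ag\le\max\{\kappa,\kappa'\}g\le g$, and the functions $A^jg$ decrease with $j$. They tend to zero pointwise, because $A^jg(t)$ is at most a constant times $\min\{\kappa^j,\kappa'^jt^{-3}\}$.

The alternating series $f=\sum_{j\ge0}(-1)^jA^jg$ therefore converges, with $0\le f\le g$ and $f+Af=g$. So $m=T_0^{-1}f$ is a nonnegative solution of (20).

Following the integral representation of binary losses in [12], take $\hat{\mathcal X}=[0,\infty]$ and

$$\Lambda(0,y)=\int_0^yt\,m(t)\,dt,\qquad\Lambda(1,y)=\int_y^\infty m(t)\,dt.$$

This loss is bounded, since $m(t)=O(\min\{1,t^{-3}\})$. Its envelope is

$$V(p_0,p_1)=\int_0^\infty\min\{p_0t,p_1\}\,m(t)\,dt,$$

which is continuous and satisfies $-\frac{d^2}{dt^2}V(1,t)=m(t)$. By (20), $B-I$ is linear. Both $B$ and $I$ vanish at the point masses, so $B=I$. The optimal filtering loss is then $EI(P^\pm)$, which is the mutual information rate by the proof of Lemma 1. □
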